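# Balanced Active Inference from Unsigned Uncertainty: Thresholds for Linear Residuals and Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced active inference selects labels so that a model's uncertainty scores are balanced. These scores describe the sizes of the prediction residuals but not their signs, and balancing them need not reduce variance. We study what unsigned scores can deliver when the residual is linear in $p$ features, the pool has $n$ units, and $k\to\infty$ labels are bought.

Suppose the feature matrix is well conditioned and has independent rows with bounded marginal densities, $p\le(1-\epsilon)n$, and the inclusion probabilities are not too small. If the scores merely rank the absolute residuals with vanishing error, then $\lfloor1/\epsilon\rfloor$ balancing variables, computed without labels, give the oracle variance. We do not know how to compute them efficiently in general, but one eigenvector suffices for Gaussian features with $p=o(n)$.

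For Gaussian features and scores with root mean squared error $\delta\to0$, we locate the limit in terms of $L=n/(n-p)$. The oracle variance is attainable if $k/L\to\infty$ and $\log_2(1/\delta)\ge(1+\epsilon)L$. In the worst case over scores and residuals on the pool, with noiseless labels, no procedure asymptotically beats simple random sampling if $k/L\to0$. No affine unbiased procedure does so if $\log_2(1/\delta)\le(1-\epsilon)L$ and $k=o(n)$.

## 1 Introduction

When labels are expensive, a population mean can be estimated by averaging model predictions and correcting them with a few labels [3]. Active inference spends those labels where the model is uncertain [2]. Its variance still contains a term caused by the residual $f-\hat f$, where $f$ is the regression function and $\hat f$ is the predictor.

Chen, Zhou, Peng and Wang [1] propose to remove this term by balancing the uncertainty score $\hat u$ with the cube method [4]. Their Assumption 5 says that $\operatorname{sgn}(f-\hat f)\hat u$ approximates $f-\hat f$. Their Theorem 1(a) concludes that the variance is that of an oracle who knows $f$. However, the proof needs the signed score to be balanced, whereas the algorithm balances the unsigned score. Example 1 shows that the conclusion fails as stated.

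This leaves open what Assumption 5 is worth. Recovering the missing signs of a linear residual is a phase retrieval problem whose measurements are the unlabeled units. Sampling requires less than recovery, because it is enough to balance a small subspace close to every residual compatible with the scores. Such a subspace exists well beyond the range in which every residual is identifiable.

Our contributions, all for residuals linear in the features, are as follows.

- For well-conditioned features with independent rows and bounded marginal densities, the ranking of accurate scores yields the oracle variance when $p\le(1-\epsilon)n$. The budget may grow arbitrarily slowly. Prescribed inclusion probabilities, subject to a lower bound, are kept exactly.
- For Gaussian features with $p=o(n)$, a polynomial-time method gives the same conclusion.
- For Gaussian features and accurate scores, we identify two worst-case thresholds at $L=n/(n-p)$. Every procedure needs order $L$ labels. When $k=o(n)$, affine unbiased procedures also need $(1-o(1))L$ bits of score accuracy. Our design succeeds above these two thresholds.

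**Related work.** *(1) Label inference.* Skalnes and Oberst [6] show that conditional Poisson sampling removes the variance caused by a random sample size. Aronow and Lopatto [7] show that independent sampling is minimax for unbiased estimation when only bounds on the outcomes are known. We combine information on magnitudes with linear structure.

*(2) Balanced sampling.* The efficiency guarantees for the cube method [8] and for Gram–Schmidt walk designs [9, 10] require the effective number of covariates to be small relative to the number of observed outcomes. We allow $p/k\to\infty$ at any rate. The gain comes from the scores, which those works do not assume; see Example 3.

*(3) Phase retrieval.* Identifying every real signal from its magnitudes requires $n\ge2p-1$ [11], and Gaussian measurements are unstable at that threshold [12]. Generic or random signals are identifiable when $n/p>1$ [13, 14]. Our bounds are stable and uniform over all signals for every ratio $n/p>1$, at the price of returning a subspace. The idea of confining a list to a small subspace comes from coding theory [16]. Our eigenvector method belongs to the spectral family studied in [15]. One lower bound restricts a spherical density to a random subspace, as in [17].

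## 2 Problem setup

Let $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$, with independent units and $\mathbb E(\varepsilon_i\mid X_i)=0$. Write $r_i=f(X_i)-\hat f(X_i)$ and $u_i=\hat u(X_i)\ge0$. Scores are available only on the pool. Given sampling indicators $\xi_i$ with inclusion probabilities $\pi_i$, the estimator of [1] is

$$\tilde\theta=\frac1n\sum_i\Big[\hat f(X_i)+(Y_i-\hat f(X_i))\frac{\xi_i}{\pi_i}\Big]=\theta^{\rm or}+D,\qquad D=\frac1n\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)r_i.\tag{1}$$

Here $\theta^{\rm or}=n^{-1}\sum_i[f(X_i)+\varepsilon_i\xi_i/\pi_i]$ is the oracle estimator. In the i.i.d. setting of [1], its variance is $V_0/n$, where $V_0=\operatorname{Var}f(X_1)+\mathbb E(\varepsilon_1^2/\pi_1)$.

If the design does not use labels, then $D$ has mean zero and is uncorrelated with $\theta^{\rm or}$, given the features. We call $k\,\mathbb ED^2$ the *excess variance*, with the expectation over the design. The oracle variance is attained when this quantity tends to zero.

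Let $X$ be the $n\times p$ feature matrix, $V$ its column space, and $P_V$ the orthogonal projection onto $V$. We assume $r\in V$. Put $\|y\|_n=\|y\|/\sqrt n$, and let $|y|$ and $y\circ y'$ be coordinatewise. A *profile* is a vector $v\ge0$ with $\|v\|_n\le1$. Define

$$\mathcal A(v,\delta)=\{r\in V:\||r|-v\|_n\le\delta\}.$$

After normalization, $r\in\mathcal A(u,\delta)$ with $\delta\to0$ is the finite-pool form of Assumption 5 in [1].

We also use a weaker condition. Rank the units by score, breaking ties arbitrarily. Let $\mathcal A^\uparrow(u,\delta)$ be the union of $\mathcal A(v,\delta)$ over all profiles $v$ that are nondecreasing along this ranking.

For lower bounds we take noiseless labels, so that a query reveals $r_i$. A *procedure* sees $X$ and $u$, makes at most $k$ queries, and returns an estimate $T$ of $\bar r=n^{-1}\sum_ir_i$. It may be adaptive, randomized and biased. Define

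$$\mathcal R_{\rm all}=\sup_{\text{profiles }u}\ \inf_T\ \sup_{r\in\mathcal A(u,\delta)}k\,\mathbb E(T-\bar r)^2.$$

Define $\mathcal R_{\rm aff}$ in the same way over *affine unbiased* procedures. These have the form $T=a+n^{-1}\langle\gamma,r\rangle$, where $(a,\gamma)$ is drawn before any query, $\gamma$ has at most $k$ nonzero entries, $\mathbb Ea=0$ and $\mathbb E\gamma=\mathbf 1$. This class covers (1) under every nonadaptive design of size at most $k$.

Both risks are functions of $X$. Simple random sampling has normalized risk at most $\|r\|_n^2$, so

$$\mathcal R_{\rm all}\le\mathcal R_{\rm aff}\le(1+\delta)^2.\tag{2}$$

## 3 Balancing from unsigned uncertainty

For a bounded set $\mathcal A\subset\mathbb R^n$, its Kolmogorov width is

$$\omega_d(\mathcal A)=\min_{\dim W\le d}\ \sup_{r\in\mathcal A}\|r-P_Wr\|_n.$$

We balance a minimizing subspace for the set of compatible residuals. The sampling steps are those of the fast cube method [4, 5].

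**Algorithm 1** Balancing the compatible residuals

1. Take $\mathcal A=\mathcal A^\uparrow(u,\delta)$, or $\mathcal A=\mathcal A(u,\delta)$ if the scores are calibrated. Choose $W$ attaining $\omega_d(\mathcal A)$.
2. Set $x=\pi$, where $\sum_i\pi_i=k$ is an integer.
3. *Flight.* While $x$ has at least $d+2$ fractional coordinates, choose $z\ne0$ supported on $d+2$ of them such that $\sum_iz_i=0$ and $\sum_iz_iw_i/\pi_i=0$ for all $w\in W$. Move to an endpoint of $(x+\mathbb Rz)\cap[0,1]^n$, with the probabilities that give the move mean zero.
4. *Landing.* While two fractional coordinates $i,j$ remain, make the same kind of move with $z=e_i-e_j$.
5. Set $\xi=x$, query the selected labels, and return (1).

Each move makes another coordinate integral and preserves the total. Thus exactly $k$ units are selected and $\mathbb E\xi=\pi$. The estimator is unbiased even if the scores or the linear model are wrong.

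**Implementation.** Step 1 is nonconvex, and we claim no efficient algorithm for it. The *spectral variant* instead takes $W=\operatorname{span}(w)$, where $w$ is a leading eigenvector of

$$P_V\operatorname{diag}(\operatorname{rank}u_1,\dots,\operatorname{rank}u_n)P_V.$$

This variant runs in polynomial time and does not use $\delta$.

**Remark 1.** The score in [1] is trained to predict $|Y-\hat f(X)|$. Suppose the noise is independent of $X$ and has a positive symmetric density. Then $\mathbb E(|r_i+\varepsilon_i|\mid X_i)$ differs from $|r_i|$ but is strictly increasing in it. Such a score is not calibrated, yet it gives the correct ranking.

## 4 Theoretical properties

Each result specifies which of the following assumptions it uses. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** The rows of $X$ are independent. For some $K\ge1$, every orthogonal projection of a row onto a $(d+1)$-dimensional subspace has density at most $K^{d+1}$. We write $\mathcal E$ for the event that all singular values of $X/\sqrt n$ lie in $[1/K,K]$.

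**Assumption 2.** The rows of $X$ are i.i.d. centered Gaussian vectors with nonsingular covariance.

**Assumption 3.** For some $\lambda\in(0,1]$ and the profile $v$ under consideration,

$$\sum_i\pi_i=k,\qquad \min\{1,\lambda(k/n)\max(1,v_i)\}\le\pi_i\le1.$$

For i.i.d. standardized subgaussian entries with bounded density and $p\le(1-\epsilon)n$, Assumption 1 holds with constant $K$ and $\mathbb P(\mathcal E)\to1$ [18, 19]. Whenever the $\tau$-mixed rule of [1] defines probabilities, it satisfies Assumption 3 for the profile $v=u$ with $\lambda=\min(\tau,1-\tau)$. It also does so for any profile bounded by $B\ge1$, with $\lambda=(1-\tau)/B$.

**Theorem 1 (Oracle variance from ranks).** *The following statements hold simultaneously for all scores $u$, all profiles $v$ nondecreasing along their ranking, all $r\in\mathcal A(v,\delta)$, and all $\pi$ satisfying Assumption 3.*

*(a) Suppose Assumption 1 holds, $1\le d<p<n$ and $1/n\le\delta\le1$. With probability at least $\mathbb P(\mathcal E)-e^{-n}$ over $X$, Algorithm 1 with $\mathcal A^\uparrow(u,\delta)$ satisfies*

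$$k\,\mathbb ED^2\le\frac{CK^8d}{\lambda}\,\delta^{\,2\left(1-\frac pn-\frac1{d+1}\right)}+\frac{d+1}{\lambda^2k}.$$

*In particular, let $p\le(1-\epsilon)n$ and $d=\lfloor1/\epsilon\rfloor$, with $\epsilon,K,\lambda$ fixed. Then the bound tends to zero whenever $\delta\to0$ and $k\to\infty$.*

*(b) Suppose Assumption 2 holds, $p=o(n)$, $\delta\to0$, $k\to\infty$ and $\lambda$ is fixed. Then the spectral variant has $k\,\mathbb ED^2\to0$ uniformly, in probability over $X$.*

If $d\ge p$, one can simply balance $V$. If $\delta<1/n$, one can replace it by $1/n$. The next theorem shows how close $p$ can come to $n$.

**Theorem 2 (Thresholds for calibrated scores).** *Suppose Assumption 2 holds and $p<n$. Let $L=n/(n-p)$, $k\le n$, $k\to\infty$ and $\delta\to0$. All limits below are in probability over $X$.*

*(a) If $k/L\to\infty$ and $\liminf L^{-1}\log_2(1/\delta)>1$, then $\mathcal R_{\rm aff}\to0$ and $\mathcal R_{\rm all}\to0$. Algorithm 1 achieves this with $d=O(L)$.*

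*(b) If $k/L\to0$, then $\mathcal R_{\rm all}\to1$ and $\mathcal R_{\rm aff}\to1$, even when $\delta=0$.*

*(c) If $k=o(n)$ and $\limsup L^{-1}\log_2(1/\delta)<1$, then $\mathcal R_{\rm aff}\to1$.*

The proofs are in Appendix A. If $p\ge n$, then $V=\mathbb R^n$ contains a uniformly random hyperplane. Part (b), applied to that hyperplane, gives $\mathcal R_{\rm all}\to1$ for $k=o(n)$.

**Remark 2.** The two thresholds have different causes. The space $V$ contains order $L$ vectors with disjoint supports, whose signs even perfect scores cannot reveal. This gives (b). Separately, each of the $n-p$ equations defining $V$ supplies about $\log_2(1/\delta)$ bits toward $n$ unknown signs. This count predicts the constant in (a) and (c).

## 5 Examples

**Example 1 (Balancing the score is not enough).** Let $X_i$ be uniform on $\{-1,1\}$, $f(x)=x$, $\hat f=0$ and $\hat u=1$. Take independent standard normal noise, even $n$, and $k=n/2$. The constraint in [1] then only fixes the sample size.

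With the units in random order, the cube method draws a simple random sample, whose distinct indicators are asymptotically independent. Hence Assumptions 1–5 of [1] hold. The estimator averages $n/2$ i.i.d. labels of variance 2, so $\sqrt n\,\tilde\theta\to\mathcal N(0,4)$ in distribution. Independent sampling has the same limit, whereas Theorem 1(a) of [1] asserts variance $V_0=3$.

**Example 2 (The dimension is optimal).** Under Assumption 2, put $q=n-p$. Take $M$ disjoint blocks $B_j$ of size $b=\lfloor n/M\rfloor>q$. The space $V\cap\mathbb R^{B_j}$ is uniformly distributed with codimension $q$ in $\mathbb R^{B_j}$. Let $y_j$ be the projection of $\mathbf 1_{B_j}$ onto it. Then

$$t_j:=\|y_j\|^2=\langle y_j,\mathbf 1\rangle\le b,\qquad \mathbb Et_j=b-q.\tag{3}$$

The vector $u=\sum_j|y_j|$ is a profile, and $\sum_js_jy_j\in\mathcal A(u,0)$ for all signs $s_j$.

Suppose $L\to L_0$, a finite noninteger, and take $M=\lfloor L_0\rfloor$. The beta variables $t_j/b$ concentrate, so $t_j/n\to1/M-1/L_0>0$. Averaging over the signs and using orthogonality gives

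$$\omega_{M-1}(\mathcal A(u,0))^2\ge\min_jt_j/n.$$

Lemma 2 below shows that dimension $M$ suffices for a vanishing width, even from ranks alone. Thus $\lfloor L_0\rfloor$ is exactly the dimension needed to approximate all compatible residuals.

**Example 3 (The scores are needed).** Under Assumption 2, let $r$ be uniform on $\{r\in V:\|r\|_n=1\}$, and supply no scores. Then $\mathbb Err^\top=(n/p)P_V$. By Lemma 4, every affine unbiased procedure has normalized risk at least $1-o(1)$ when $k\log(en/k)=o(p)$. This includes $p=n/2$ with any $k=o(n)$.

## 6 Discussion

For the linear residuals and random features considered here, accurate unsigned scores allow the number of features to scale with the pool rather than with the label budget. Score accuracy is a strong assumption. It is most relevant when the scores come from an external system that does not report signed errors.

The lower bounds are worst-case statements on the realized pool, so scores and residuals may depend on $X$. We have not proved Theorem 2(c) for adaptive or nonlinear procedures, and we leave the two critical boundaries open. Efficient computation for $p$ close to $n$ and variance estimation also remain open.

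# Appendix

## A Proof

Write $q=n-p$. Under Assumption 2, $V$ is a uniformly random $p$-dimensional subspace. We may therefore take $V=\ker G$, where $G$ is a $q\times n$ standard Gaussian matrix.

Call a sequence *$\eta$-independent* if each member has distance greater than $\eta$ from the span of its predecessors. By greedy selection, a set with no such sequence of length $d+1$ lies within $\eta$ of a subspace of dimension at most $d$.

### A.1 Technical Lemmas

**Lemma 1.** *Run Steps 2–5 with any $W$ of dimension at most $d$. If $\||r|-v\|_n\le\delta$ and Assumption 3 holds, then*

$$k\,\mathbb ED^2\le\frac{(d+2)\|r-P_Wr\|_n^2+4\delta^2}{\lambda}+\frac{d+1}{\lambda^2k}.$$

*Proof.* Let $x^*$ be the state after the flight. The walk is a martingale, so the flight and landing contribute orthogonally to $nD$.

In the flight contribution we may replace $r$ by $r'=r-P_Wr$. Each increment has at most $d+2$ nonzero coordinates. Applying Cauchy–Schwarz to each increment bounds the flight variance by

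$$(d+2)\sum_i\frac{r_i'^2}{\pi_i^2}\operatorname{Var}(x_i^*)\le(d+2)\sum_i\frac{r_i'^2}{\pi_i}\le\frac{(d+2)n^2\|r'\|_n^2}{\lambda k}.$$

Likewise, the landing variance is at most $2\sum_ir_i^2\alpha_i/\pi_i^2$, where $\alpha_i=\mathbb E[x_i^*(1-x_i^*)]$. We have $\alpha_i\le\pi_i$ and $\sum_i\alpha_i\le(d+1)/4$. If $\pi_i=1$, then $\alpha_i=0$. Otherwise $v_i/\pi_i\le n/(\lambda k)$.

Since $r_i^2\le2v_i^2+2(|r_i|-v_i)^2$, the landing variance is at most

$$\frac{(d+1)n^2}{\lambda^2k^2}+\frac{4n^2\delta^2}{\lambda k}.$$

Add the two bounds and multiply by $k/n^2$. ∎

**Lemma 2.** *Under the conditions of Theorem 1(a), with probability at least $\mathbb P(\mathcal E)-e^{-n}$, every $u$ satisfies*

$$\omega_d(\mathcal A^\uparrow(u,\delta))\le CK^4\delta^{\,1-p/n-1/(d+1)}.$$

*Proof.* Put $m=d+1$. Consider tuples $(a_1,\dots,a_m)$ of nonnegative integer vectors in $\mathbb R^n$, each with sum at most $n/\delta$, that are nondecreasing along some common ordering. We first count these tuples.

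The vector $t=\sum_ja_j$ has at most $\binom{n+\lfloor mn/\delta\rfloor}{n}\le(2em/\delta)^n$ possible values. Because the ordering is common, $t_i\le t_{i'}$ implies $a_{ji}\le a_{ji'}$ for all $j$. Given $t$, each $a_j$ is therefore determined by a partition of an integer at most $n/\delta\le n^2$. An integer $N$ has at most $e^{3\sqrt N}$ partitions, so each $a_j$ has at most $(n^2+1)e^{3n}\le e^{4n}$ possibilities.

Let $\Omega\subset\mathbb R^{nm}$ consist of all $(y_1,\dots,y_m)$ such that $\|y_j-\delta s_j\circ a_j\|_n\le3\delta$ for every $j$, for some such tuple and some sign vectors $s_j$. A ball of radius $3\delta$ in $\|\cdot\|_n$ has volume at most $(15\delta)^n$. Hence

$$\operatorname{vol}\Omega\le(2em/\delta)^n(30e^4\delta)^{nm}\le(C\delta^{1-1/m})^{nm}.$$

Fix a $(\delta/K)$-net $\mathcal N$ of the ball of radius $2K$ in $\mathbb R^p$, with $|\mathcal N|\le(5K^2/\delta)^p$. If $b_1,\dots,b_m$ are $\eta$-independent, Assumption 1 and a triangular change of variables bound the density of $(Xb_1,\dots,Xb_m)$ by $(K/\eta)^{nm}$. The probability that some $\eta$-independent sequence from $\mathcal N$ maps into $\Omega$ is thus at most

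$$\big(CK^3\delta^{1-p/n-1/m}/\eta\big)^{nm}.$$

Choose $\eta$ so that the expression in parentheses equals $1/e$. Work on $\mathcal E$, outside this exceptional event.

Each $r=X\beta\in\mathcal A^\uparrow(u,\delta)$ has $\|\beta\|\le2K$. Choose $b(r)\in\mathcal N$ with $\|r-Xb(r)\|_n\le\delta$. Rounding the profile of $r$ down to multiples of $\delta$ preserves its ordering and moves it by at most $\delta$. Consequently any $m$ of the vectors $b(r)$ map into $\Omega$, and cannot be $\eta$-independent.

All $b(r)$ therefore lie within $\eta$ of one subspace of dimension at most $d$. Its image under $X$ is within $K\eta+\delta$ of every $r$. ∎

**Lemma 3.** *Under Assumption 2, let $p<n$, $0<\delta\le1$ and $d+1\ge L$. With probability at least $1-2e^{-n/2}$, every profile $u$ satisfies*

$$\omega_d(\mathcal A(u,\delta))\le C\sqrt L\,2^L\delta^{\,1-L/(d+1)}.$$

*Proof.* With probability at least $1-e^{-n/2}$, we have $\|G\|\le3\sqrt n$. Round $u$ down to multiples of $\delta$. The result $\tilde u$ has at most $(2e/\delta)^n$ possible values. Each $r\in\mathcal A(u,\delta)$ is within $2\delta$ in $\|\cdot\|_n$ of a signed copy $y=s\circ\tilde u$. Since $Gr=0$, this copy satisfies $\|Gy\|\le6n\delta$.

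Put $m=d+1$, and fix $y_1,\dots,y_m$ that are $\eta$-independent in $\|\cdot\|_n$. Given its predecessors, $Gy_j$ is Gaussian with covariance at least $n\eta^2I_q$. Multiplying its maximal density by the volume of the ball gives

$$\mathbb P(\|Gy_j\|\le6n\delta\mid Gy_1,\dots,Gy_{j-1})\le(6\sqrt{eL}\,\delta/\eta)^q.$$

Choose $\eta=6\sqrt{eL}\,2^L\delta(2e^2/\delta)^{L/m}$. The union bound over $\tilde u$ and $m$ sign vectors is

$$(2e/\delta)^n\,2^{nm}(6\sqrt{eL}\,\delta/\eta)^{qm}=e^{-n}.$$

Outside these exceptional events, the width is at most $\eta+2\delta$. Since $L/m\le1$, this proves the claim. ∎

**Lemma 4.** *Under Assumption 2, let $p<n$ and $k\log(en/k)=o(p)$. Consider any centered prior, possibly depending on $V$, with $\mathbb Err^\top\succeq c\,(n/p)P_V$. With probability tending to one, every affine unbiased procedure has average risk $k\,\mathbb E(T-\bar r)^2\ge c(1-o(1))$.*

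*Proof.* We use the restricted isometry property of random projections, which follows from [20, Theorem 5.2] and [21, Lemma 2.2]. When $k\log(en/k)=o(p)$, with probability tending to one, all $k$-sparse vectors $\gamma$ satisfy $(n/p)\|P_V\gamma\|^2\ge(1-o(1))\|\gamma\|^2$.

Unbiasedness and Cauchy–Schwarz give $\mathbb E\|\gamma\|^2\ge\mathbb E(\sum_i\gamma_i)^2/k\ge n^2/k$. Since the prior is centered, the offset $a$ can only add risk. Therefore

$$k\,\mathbb E(T-\bar r)^2\ge\frac{ck}{np}\big(\mathbb E\|P_V\gamma\|^2-\|P_V\mathbf 1\|^2\big)\ge c\,(1-o(1)-k/p).\qquad∎$$

**Lemma 5.** *Under Assumption 2, suppose $\delta\to0$ and $\log_2(1/\delta)\le(1-\epsilon)L$ for a fixed $\epsilon>0$. With probability tending to one, $\mathcal A(\mathbf 1,\delta)$ supports a centered prior with $\mathbb Err^\top\succeq(1-o(1))(n/p)P_V$.*

*Proof.* The assumptions imply $L\to\infty$, so $q=o(n)$.

*Step 1: the prior.* Let $\sigma$ and $\sigma_V$ be uniform on the Euclidean unit spheres of $\mathbb R^n$ and $V$. Draw $z$ uniformly from $\{\pm n^{-1/2}\}^n$. Then draw $x$ uniformly from the spherical cap about $z$ with angular radius $\arcsin(\delta/2)$, so that $\|x-z\|\le\delta$. Let $\nu$ be the law of $x$. Its density $h$ with respect to $\sigma$ is an average of normalized cap indicators. Put

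$$Z=\int h\,d\sigma_V,\qquad\Gamma=\int xx^\top h(x)\,d\sigma_V(x),\qquad\Xi=\Gamma-ZP_V/p.$$

If $Z>0$, draw $x$ from $h\,d\sigma_V/Z$ and set $r=\sqrt n\,x$. This prior is symmetric and supported on $\mathcal A(\mathbf 1,\delta)$, and its second moment is $n\Gamma/Z$. Since $\Xi=P_V\Xi P_V$, it suffices to prove that $Z\to1$ and $p\|\Xi\|_F\to0$ in probability.

*Step 2: second moments.* Draw $V$, and then two independent points from $\sigma_V$. Their joint law is rotation invariant, and their inner product $\rho$ has density proportional to $(1-\rho^2)^{(p-3)/2}$. Their density relative to $\sigma\otimes\sigma$ is therefore $\kappa(\rho)=c_0(1-\rho^2)^{-q/2}$. Normalization forces $c_0\le1$, so

$$\kappa(\rho)=\sum_{j\ge0}a_j\rho^{2j},\qquad0\le a_j\le\frac{\prod_{l=0}^{j-1}(q+2l)}{2^jj!}.$$

Write $\mathbb E_\nu$ and $\mathbb E_\sigma$ for expectations when $\rho=\langle x,y\rangle$ and $x,y$ are independent with the indicated law. Set $g_j=\mathbb E_\nu\rho^{2j}-\mathbb E_\sigma\rho^{2j}$. Invariance under signed permutations makes $\nu$ isotropic, so $g_0=g_1=0$.

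We have $\mathbb EZ=1$, $\mathbb EZ^2=\mathbb E_\nu\kappa$ and $\mathbb E\|\Gamma\|_F^2=\mathbb E_\nu[\kappa\rho^2]$. Also $\mathbb E_\sigma\kappa=1$, $\mathbb E_\sigma[\kappa\rho^2]=1/p$ and $\|\Xi\|_F^2=\|\Gamma\|_F^2-Z^2/p$. Hence

$$\operatorname{Var}Z=\sum_{j\ge1}a_jg_j,\qquad\mathbb E\|\Xi\|_F^2=\sum_{j\ge1}a_jg_{j+1}-\frac{\operatorname{Var}Z}{p}.\tag{4}$$

The series converge absolutely because $h$ is bounded.

*Step 3: low degrees.* Write $x=z\cos\vartheta+\zeta\sin\vartheta$, where $\zeta$ is a uniform unit vector orthogonal to $z$ and $\vartheta$ is independent of both. Fix a unit vector $y$.

Given $z$, the variable $\langle\zeta,y\rangle$ is symmetric, with even moments at most those of $\mathcal N(0,1/(n-1))$. The Rademacher sum $\langle z,y\rangle$ obeys the same moment bounds. A binomial expansion therefore gives $\mathbb E_\nu\rho^{2j}\le(2j-1)!!/(n-1)^j$.

Since $\mathbb E_\sigma\rho^{2j}=(2j-1)!!/\prod_{l=0}^{j-1}(n+2l)$, we obtain

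$$g_j\le\frac{(2j-1)!!}{(n-1)^j}\Big(1-\prod_{l=0}^{j-1}\frac{n-1}{n+2l}\Big)\le\frac{(2j-1)!!}{(n-1)^j}\cdot\frac{j^2}n.$$

Let $J=\lfloor n/8\rfloor$. For large $n$ and $1\le j\le J$,

$$\prod_{l=0}^{j-1}\frac{q+2l}{n-1}\le\frac q{n-1}\,2^{1-j}.$$

Using $(2j-1)!!\le2^jj!$ and summing gives

$$\sum_{j=1}^Ja_jg_j\le\frac{Cq}{n^2},\qquad\sum_{j=1}^Ja_jg_{j+1}\le\frac{Cq}{n^3}.\tag{5}$$

*Step 4: high degrees.* For any fixed $\rho_0\in(0,1)$, both remaining sums are at most

$$\sum_{j>J}a_j\mathbb E_\nu\rho^{2j}\le\rho_0^J(1-\rho_0)^{-q/2}+\mathbb E_\nu[\kappa(\rho);|\rho|>\rho_0].\tag{6}$$

The first term is exponentially small in $n$, because $q=o(n)$.

If $|\rho|>\rho_0$, the two cap centers satisfy $|\langle z,z'\rangle|\ge\rho_0-2\delta$. Choose $\rho_0$ close enough to one. The entropy bound for binomial tails then bounds the probability of this event by $2^{1-n(1-\epsilon/2)}$ for large $n$.

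A cap with angular radius $\arcsin t$ has measure proportional to $\int_0^ts^{n-2}(1-s^2)^{-1/2}ds$. Rescaling this integral shows that, for $t\le\delta/2$,

$$\mathbb P\big(\sqrt{1-\rho^2}\le t\mid z,z',y\big)\le2(2t/\delta)^{n-1}.$$

Integrating this bound yields, for large $n$,

$$\mathbb E[\kappa(\rho)\mid z,z',y]\le(2/\delta)^q\Big(1+\frac{2q}{n-1-q}\Big)\le2^{1+q+n(1-\epsilon)}.$$

The second term of (6) is thus at most $2^{2+q-\epsilon n/2}$, which is also exponentially small.

By (4)–(6), $\operatorname{Var}Z\to0$ and $p^2\mathbb E\|\Xi\|_F^2\le Cq/n+o(1)\to0$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Insert Lemma 2 into Lemma 1. The term $4\delta^2$ is absorbed because $\delta\le1$.

**Part (b).** Let $\Phi(y)$ be the 2-Wasserstein distance between the empirical law of $|y_1|,\dots,|y_n|$ and the law of $|N|$, where $N$ is standard normal. The function $\Phi$ is 1-Lipschitz in $\|\cdot\|_n$, and its mean at a standard Gaussian vector tends to zero.

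We may take $X$ standard Gaussian without changing $V$. For fixed $t>0$ and a unit vector $b$, Gaussian concentration gives $\mathbb P(\Phi(Xb)>2t)\le e^{-nt^2/2}$ for large $n$. A $t$-net of the unit sphere has $e^{o(n)}$ points, and all singular values of $X/\sqrt n$ tend to one. It follows that

$$\sup\{\Phi(y):y\in V,\ \|y\|_n=1\}\to0\quad\text{in probability}.\tag{7}$$

The rest of the argument is deterministic given (7), with errors uniform in $u$ and $r$.

Index the units by increasing score. Let $y^*$ be the increasing rearrangement of $|y|$, and put $F(y)=n^{-2}\sum_ii\,y_i^2$. Normalize the eigenvector $w$ so that it maximizes $F$ over $\{y\in V:\|y\|_n=1\}$.

A residual with $\|r\|_n\le\sqrt\delta$ is already close to $W$. Otherwise put $y=r/\|r\|_n$. Then $|y|$ is within $\sqrt\delta$ of a nondecreasing vector. Sorting is a contraction, so $\||y|-y^*\|_n\le2\sqrt\delta$. By (7), $\|y^*-w^*\|_n=o(1)$. Thus

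$$F(w)\ge F(y)\ge F(w^*)-o(1).$$

Let $n\alpha_t$ count the indices with $w_i^2>t\ge(w_i^*)^2$. Replacing $\{i:w_i^2>t\}$ by the top indices, keeping its size, raises its index sum by at least $(n\alpha_t)^2$. Integration gives $\int_0^\infty\alpha_t^2dt\le F(w^*)-F(w)=o(1)$. For fixed $H>0$, Cauchy–Schwarz on $[0,H]$ and (7) now give

$$\frac1n\sum_i|w_i^2-(w_i^*)^2|=2\int_0^\infty\alpha_t\,dt\le o(1)+2\,\mathbb E(N^2-H)_+.$$

Letting $H\to\infty$ shows that the left side vanishes. Consequently $n^{-1}\sum_i|w_i^2-y_i^2|=o(1)$.

By (7), every $z\in V$ has $|z_i|\ge\|z\|_n/4$ on at least $2n/3$ coordinates. Applying this to $w-y$ and $w+y$ gives

$$\|w-y\|_n\|w+y\|_n\le\frac{48}n\sum_i|w_i^2-y_i^2|=o(1).$$

One factor is at least $\sqrt2$, so the other vanishes. Since $\|r\|_n\le2$, we have $\|r-P_Wr\|_n=o(1)$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

**Part (a).** If $\delta=0$, replace it by $4^{-n}$. For some fixed $\epsilon>0$ and large $n$, we have $2^L\le\delta^{-1/(1+\epsilon)}$. Choose a constant $H$ such that $c=1-1/H-1/(1+\epsilon)>0$, and take $d=\lceil HL\rceil$. Lemma 3 gives, uniformly in $u$,

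$$(d+2)\,\omega_d(\mathcal A(u,\delta))^2=O(L^2\delta^{2c})=O\big(\log^2(1/\delta)\,\delta^{2c}\big)\to0.$$

For every profile $u$, the numbers $\min\{1,(k/2n)\max(1,u_i)\}$ sum to at most $k$. Increase them within $[0,1]$ until they sum to $k$. The result satisfies Assumption 3 with $\lambda=1/2$. Since $d/k\to0$, Lemma 1 proves the claim.

**Part (b).** Use the blocks of Example 2 with $M=\lfloor\sqrt{kL}\rfloor$. Then $M/k\to\infty$ and $M/L\to0$. Put $\bar t=n^{-1}\sum_jt_j\le1$. By (3), $\mathbb E\bar t\ge1-M/n-M/L\to1$, so $\bar t\to1$ in probability.

Fix $V$. Draw $\mu$ from the squared-cosine density on $[-k^{-1/4},k^{-1/4}]$, whose Fisher information is at most $10\sqrt k$. Given $\mu$, draw independent signs $s_j$ with mean $\mu$, and set $r=\sum_js_jy_j\in\mathcal A(u,0)$.

A query reveals at most one new sign. Any procedure can therefore be simulated from $k$ i.i.d. signs with mean $\mu$, using a fresh sign whenever it enters a new block. These signs have Fisher information $k/(1-\mu^2)$.

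The van Trees inequality [22] bounds the Bayes squared error for $\mu$ below by the reciprocal of the sum of the prior information and the expected data information. Hence

$$\mathbb E(T-\bar t\mu)^2\ge\frac{\bar t^{\,2}}{k/(1-k^{-1/2})+10\sqrt k}.$$

Moreover, $\mathbb E(\bar r-\bar t\mu)^2\le n^{-2}\sum_jt_j^2\le1/M$. The triangle inequality gives

$$\sqrt{k\,\mathbb E(T-\bar r)^2}\ge\bar t\,(1-o(1))-\sqrt{k/M}\to1.$$

Together with (2), this proves the claim.

**Part (c).** Here $p/n\to1$, so $k=o(n)$ implies $k\log(en/k)=o(p)$. Take $u=\mathbf 1$ and apply Lemma 4 to the prior of Lemma 5. This gives $\mathcal R_{\rm aff}\ge1-o(1)$ with probability tending to one. The matching upper bound is (2). ∎
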